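\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sym}{Sym}
\def\cD{\mathcal{D}}
\def\cM{\mathcal{M}}
\def\cS{\mathcal{S}}
\def\cV{\mathcal{V}}

\title{Optimal Rainbow Differential Privacy via Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In rainbow differential privacy, every dataset ranks the possible outputs, and the mechanism is prescribed at those datasets that have a neighbor with a different ranking. The main theorem of Gu, Zhou, G\"unl\"u, D'Oliveira, Sadeghi, M\'edard, and Schaefer states that a valid prescription depending only on the ranking has a unique optimal $(\epsilon,\delta)$-differentially private extension. We give a short, self-contained proof. Both privacy inequalities are encoded in one concave function, whose iterates bound the probability of the $k$ best outputs. A single telescoping sum shows that the mechanism attaining all these bounds is private. The argument needs no graph morphisms, no auxiliary distributions, and no separate treatment of $\delta$. It also corrects the closed form in the original paper, which can violate privacy when $\epsilon$ and $\delta$ are both positive.
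\end{abstract}

{\small\textbf{\textit{Keywords---}} differential privacy, dominance ordering, concavity}

\section{Introduction}

Differential privacy (DP) protects the participants in a dataset by requiring a randomized mechanism to behave almost identically on neighboring datasets \cite{DMNS}; see \cite{DR} for background. The requirement is costly at a dataset whose neighbors call for a different answer. Far from all such datasets, a mechanism can afford to be much more accurate, and it is natural to ask exactly how accurate.

For binary queries, D'Oliveira, M\'edard, and Sadeghi \cite{DMS} answered this question by viewing a mechanism as a random coloring of the graph of datasets. They fixed the mechanism homogeneously on the boundary between the two colors and found its best extension. Torkamani et al.\ \cite{TESDM} removed the homogeneity assumption in the binary case. To handle more outputs, Zhou et al.\ \cite{ZGDMSS} gave each dataset a ranking of the colors, called a rainbow, and solved the homogeneous problem for three colors and $\delta=0$.

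The general theorem, for any finite number of colors and any $(\epsilon,\delta)$, is due to Gu et al.\ \cite[Theorem~2]{Gu}.\footnote{All numbered references to \cite{Gu}, and all comments on its formulas, concern the arXiv version.} They introduced the dominance ordering into the problem, together with the idea of updating prefix sums as the distance to the boundary grows. Their proof, the only one we know of, reduces the problem to line graphs by a morphism. It then checks a pure-DP update case by case and perturbs this update to account for $\delta$.

\subsection{Main Contributions}

We prove the theorem of \cite{Gu} directly from the definition of DP. The difficulty is that optimality concerns only the events ``the output is among the $k$ best colors,'' whereas privacy concerns all events. Our observation is that concavity of the privacy constraint takes us from the former to the latter in one line (Lemma~\ref{lem:key}). The resulting mechanism agrees with that of \cite{Gu} when $\delta=0$ or $\epsilon=0$, and corrects it otherwise (Example~\ref{ex:correction}).

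The ingredients are known. The function $\varphi$ below, the bound obtained by iterating it along a path, and the formula for its iterates appear in the binary setting in \cite{TESDM}, which builds on \cite{DMS}. The function $1-\varphi$ is the trade-off function in the hypothesis testing description of DP \cite{WZ,KOV,DRS}, and Awan and Vadhan \cite{AV} construct noise distributions by applying trade-off functions recursively to a distribution function. The telescoping in Lemma~\ref{lem:key} is the classical greedy argument for submodular functions of Edmonds \cite{Edmonds} and Shapley \cite{Shapley}, specialized to a concave function of a measure. Our contribution is to show that this argument settles the rainbow problem. The proof of the main theorem assumes no result from these works.

\subsection{Organization of the Paper}

Section~\ref{sec:setting} recalls the model. Section~\ref{sec:opt} contains the theorem and its entire proof. Section~\ref{sec:design} writes out the mechanism explicitly and explains the correction. Section~\ref{sec:discussion} compares the two proofs and records two extensions.

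\subsection{Notation}

We write $[q]=\{1,\ldots,q\}$ and use natural logarithms. The $t$-fold composition of a function $\varphi$ is $\varphi^t$, with $\varphi^0$ the identity. In a graph, $\dist(d,B)$ is the length of a shortest path from $d$ to the set $B$, or $\infty$ if there is no such path.

\section{Rainbow Differential Privacy}\label{sec:setting}

We use the model of \cite{Gu}. Let $\cD$ be a set of datasets with a symmetric neighbor relation $\sim$; this graph need not be finite or connected. Let $\cV$ be a set of $q$ outputs, called colors. We identify a mechanism $\cM$ with its family of output distributions $(\cM_d)_{d\in\cD}$ on $\cV$. Fix $\epsilon\ge0$ and $0\le\delta\le1$.

\begin{definition}\label{def:dp}
Distributions $P,Q$ on $\cV$ are \emph{$(\epsilon,\delta)$-close} if
\[
Q(\cS)\le e^\epsilon P(\cS)+\delta
\quad\text{and}\quad
P(\cS)\le e^\epsilon Q(\cS)+\delta
\qquad\text{for all }\cS\subseteq\cV.
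\]
A mechanism $\cM$ is \emph{$(\epsilon,\delta)$-DP} if $\cM_d$ and $\cM_{d'}$ are $(\epsilon,\delta)$-close whenever $d\sim d'$.
\end{definition}

\begin{definition}
A \emph{rainbow} $c=(c_1,\ldots,c_q)\in\Sym(\cV)$ lists the colors from best to worst. Its \emph{prefixes} are $A^c_k=\{c_1,\ldots,c_k\}$, with $A^c_0=\emptyset$. A \emph{rainbow graph} $(\cD,\sim,f)$ assigns a rainbow $f(d)$ to each dataset $d$. The \emph{boundary} $\partial B^c$ of the region $B^c=f^{-1}(c)$ consists of the datasets in $B^c$ that have a neighbor outside $B^c$.
\end{definition}

\begin{definition}
A \emph{homogeneous boundary condition} specifies one distribution $m^c$ on $\cV$ for each rainbow $c$. It is \emph{valid} if $m^{f(d)}$ and $m^{f(d')}$ are $(\epsilon,\delta)$-close for all neighboring boundary datasets $d,d'$. A mechanism $\cM$ is \emph{admissible} if it is $(\epsilon,\delta)$-DP and $\cM_d=m^c$ for all $c$ and all $d\in\partial B^c$.
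\end{definition}

\begin{definition}
A mechanism $\cM$ \emph{dominates} $\cM'$ if $\cM_d(A_k^{f(d)})\ge\cM'_d(A_k^{f(d)})$ for all $d\in\cD$ and $k\in[q]$. An admissible mechanism is \emph{optimal} if no other admissible mechanism dominates it.
\end{definition}

Prefix probabilities determine a distribution, so dominance is a partial order. Hence an admissible mechanism that dominates every admissible mechanism is the unique optimal one.

\section{Optimal Rainbow Mechanisms}\label{sec:opt}

For $x\in[0,1]$, let
\begin{equation}\label{eq:phi}
\varphi(x)=\min\bigl\{1,\ e^\epsilon x+\delta,\ 1-e^{-\epsilon}(1-x-\delta)\bigr\}.
\end{equation}
Each of the three terms is affine, nondecreasing, and at least $x$. Thus $\varphi$ is concave and nondecreasing, and $x\le\varphi(x)\le1$. Moreover,
\begin{equation}\label{eq:close}
P,Q\text{ are $(\epsilon,\delta)$-close}
\quad\Longleftrightarrow\quad
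Q(\cS)\le\varphi(P(\cS))\ \text{ for all }\cS\subseteq\cV.
\end{equation}
Indeed, the second term of \eqref{eq:phi} expresses the first inequality of Definition~\ref{def:dp} for $\cS$, and the third term expresses the second inequality for $\cV\setminus\cS$. To cover components of the graph without a boundary, we let $\varphi^\infty$ denote the constant function $1$.

\begin{theorem}\label{thm:main}
Let $(\cD,\sim,f)$ be a rainbow graph with a valid homogeneous boundary condition $(m^c)$. Then
\begin{equation}\label{eq:mechanism}
\cM^*_d(A^c_k)=\varphi^{\dist(d,\partial B^c)}\bigl(m^c(A^c_k)\bigr),
\qquad d\in B^c,\ k\in[q],
\end{equation}
defines an admissible mechanism that dominates every admissible mechanism. In particular, $\cM^*$ is the unique optimal $(\epsilon,\delta)$-DP mechanism satisfying the boundary condition.
\end{theorem}

The proof rests on the following lemma: if the inequality in \eqref{eq:close} is an equality on the nonempty prefixes, then it holds on every event.

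\begin{lemma}\label{lem:key}
Let $c$ be a rainbow, and let $P,Q$ be distributions with $Q(A^c_k)=\varphi(P(A^c_k))$ for all $k\in[q]$. Then $P$ and $Q$ are $(\epsilon,\delta)$-close.
\end{lemma}

\begin{proof}
Fix $\cS\subseteq\cV$, and put $s_k=P(A^c_k)$ and $r_k=P(\cS\cap A^c_k)$ for $0\le k\le q$. The mass of $c_k$ under $Q$ is $\varphi(s_k)-\varphi(s_{k-1})$, plus an extra $\varphi(0)\ge0$ when $k=1$. If $c_k\in\cS$, then $[r_{k-1},r_k]$ is a translate of $[s_{k-1},s_k]$ to the left, so the concave function $\varphi$ increases at least as much on it. If $c_k\notin\cS$, then $r_k=r_{k-1}$. Therefore
\[
Q(\cS)
\le\varphi(0)+\sum_{k:\,c_k\in\cS}\bigl(\varphi(s_k)-\varphi(s_{k-1})\bigr)
\le\varphi(0)+\sum_{k=1}^q\bigl(\varphi(r_k)-\varphi(r_{k-1})\bigr)
=\varphi(P(\cS)),
\]
and \eqref{eq:close} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The right side of \eqref{eq:mechanism} is nonnegative, nondecreasing in $k$, and equal to $1$ at $k=q$. So it defines a distribution, which is $m^c$ when $d\in\partial B^c$.

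\textbf{Step 1: privacy.}
Let $d\sim d'$. If $f(d)\ne f(d')$, both are boundary datasets, and $\cM^*_d,\cM^*_{d'}$ are close by validity. If $f(d)=f(d')=c$, their distances to $\partial B^c$ are either equal, or finite and consecutive. In the first case $\cM^*_d=\cM^*_{d'}$, and in the second Lemma~\ref{lem:key} applies.

\textbf{Step 2: dominance.}
Let $\cM$ be admissible, let $d\in B^c$ and $k\in[q]$, and put $A=A^c_k$ and $t=\dist(d,\partial B^c)$. If $t=\infty$, then $\cM_d(A)\le1=\cM^*_d(A)$. Otherwise, take a path $d_0\sim\cdots\sim d_t=d$ with $d_0\in\partial B^c$. By \eqref{eq:close} and the monotonicity of $\varphi$,
\[
\cM_{d_t}(A)\le\varphi\bigl(\cM_{d_{t-1}}(A)\bigr)\le\cdots\le\varphi^t\bigl(\cM_{d_0}(A)\bigr)
=\varphi^t\bigl(m^c(A)\bigr)=\cM^*_d(A).\qedhere
\]
\end{proof}

\section{Computing the Optimal Mechanism}\label{sec:design}

\subsection{Closed Form}

The probabilities of individual colors are successive differences of the prefix probabilities \eqref{eq:mechanism}. So it remains to evaluate $\varphi^t(s)$ for $s\in[0,1]$ and finite $t$. This is the same computation as in the binary case \cite[Definition~9]{TESDM}, and we include it for completeness.

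If $\epsilon=0$, then $\varphi^t(s)=\min\{1,s+t\delta\}$. If $s=\delta=0$, then $\varphi^t(s)=0$. Otherwise, set
\[
\rho=\frac{\delta}{e^\epsilon-1},\qquad
\theta=\frac{1-\delta}{e^\epsilon+1},\qquad
\tau=\max\left\{0,\left\lceil\frac1\epsilon\log\frac{\theta+\rho}{s+\rho}\right\rceil\right\}.
\]
The two nonconstant lines in \eqref{eq:phi} meet at $(\theta,1-\theta)$, so
\begin{align*}
\varphi(x)+\rho&=e^\epsilon(x+\rho)&&\text{for }x\le\theta,\\
1+\rho-\varphi(x)&=\max\{\rho,\ e^{-\epsilon}(1+\rho-x)\}&&\text{for }x\ge\theta.
\end{align*}
By the first rule, the iterates of $s$ first lie in $[\theta,1]$ at time $\tau$. They stay there because $\varphi(x)\ge x$, and from then on they follow the second rule. Hence
\begin{equation}\label{eq:closed}
\varphi^t(s)=
\begin{cases}
e^{t\epsilon}(s+\rho)-\rho&\text{if }t\le\tau,\\[2pt]
\min\bigl\{1,\ 1+\rho-e^{-(t-\tau)\epsilon}\bigl(1+\rho-\varphi^\tau(s)\bigr)\bigr\}&\text{if }t>\tau.
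\end{cases}
\end{equation}

\subsection{A Correction for \texorpdfstring{$\delta>0$}{delta>0}}

In \cite[Theorem~4]{Gu}, prefix sums are updated by
\begin{equation}\label{eq:old}
x\longmapsto\min\bigl\{1,\ e^\epsilon x+\delta,\ 1-e^{-\epsilon}(1-x)+\delta\bigr\}.
\end{equation}
The last term has $\delta$ where \eqref{eq:phi} has $e^{-\epsilon}\delta$. The two updates coincide if $\delta=0$ or $\epsilon=0$, but in general \eqref{eq:old} does not give an $(\epsilon,\delta)$-DP mechanism.

\begin{example}\label{ex:correction}
Take $e^\epsilon=2$, $\delta=1/4$, $\cV=\{1,2\}$, and the path $d_1\sim d_2\sim d_3$ with $f(d_1)=(2,1)$ and $f(d_2)=f(d_3)=(1,2)$. Prescribe the uniform distribution at the boundary datasets $d_1,d_2$. The update \eqref{eq:old} sends $1/2$ to $1$, so the resulting mechanism $\cM$ never outputs $2$ at $d_3$. This violates privacy:
\[
\cM_{d_2}(\{2\})=\tfrac12>\tfrac14=e^\epsilon\cM_{d_3}(\{2\})+\delta.
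\]
In contrast, $\varphi(1/2)=7/8$, so $\cM^*_{d_3}(\{2\})=1/8$ meets this constraint with equality.
\end{example}

The discrepancy arises in Step~1 of the proof of \cite[Lemma~1]{Gu}. There, $\widetilde p$ is $(\epsilon,0)$-close to $p$, and $p'$ is within total variation distance $\delta$ of $\widetilde p$. This yields $p(\cS)\le e^\epsilon p'(\cS)+e^\epsilon\delta$, which is weaker than the required inequality. By Theorem~\ref{thm:main}, the existence and uniqueness assertion of \cite[Theorem~2]{Gu} is nevertheless true exactly as stated.

\section{Discussions}\label{sec:discussion}

\subsection{Comparison with the Original Proof}

The proof in \cite{Gu} has an analytic part and a graph part. The analytic part (Lemmas~1 and~2 there) locates the index at which the pure-DP update changes slope and checks likelihood ratios in three ranges. It then handles $\delta$ through two auxiliary distributions and a decomposition of $(\epsilon,\delta)$-closeness into a pure part and a total variation part. Here, \eqref{eq:close} absorbs $\delta$ and both directions of the privacy constraint, and the sum in Lemma~\ref{lem:key} never refers to the slopes or breakpoints of $\varphi$.

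The graph part (Theorems~1, 3, and~4 there) builds a boundary rainbow graph, solves the problem on its lines, and pulls the solution back along a morphism. Here, the mechanism is defined on the original graph, and optimality follows by tracking one event along one path.

\subsection{Other Privacy Notions}

The proof uses only that $\varphi$ is concave and nondecreasing, that $x\le\varphi(x)\le1$, and that the right side of \eqref{eq:close} is a symmetric relation between $P$ and $Q$. These properties hold for $\varphi=1-g$ whenever $g$ is a symmetric trade-off function in the sense of \cite{DRS}. The corresponding privacy notion requires $\mathbb{E}_Q[h]\le\varphi(\mathbb{E}_P[h])$ for all tests $h:\cV\to[0,1]$. A test is an average of indicator functions, so by Jensen's inequality this is equivalent to the right side of \eqref{eq:close}. Theorem~\ref{thm:main} therefore holds for every such notion, with validity understood accordingly. For $\mu$-Gaussian DP, for instance, $\varphi^t(s)=\Phi(\Phi^{-1}(s)+t\mu)$ for finite $t$, where $\Phi$ is the standard normal distribution function.

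\subsection{Continuous Alphabets}

Gu et al.\ leave the case $\cV=[0,1]$, with first-order stochastic dominance, for future work. The same proof covers it. Let a rainbow be a Borel isomorphism $c:[0,1]\to\cV$, with prefixes $A^c_y=c([0,y])$ for $y\in[0,1]$. Since $\varphi$ is continuous and nondecreasing with $\varphi(1)=1$, the right side of \eqref{eq:mechanism} is a distribution function in $y$, so it again defines a mechanism.

To extend Lemma~\ref{lem:key}, cut $\cV$ along finitely many prefixes and treat the pieces as colors. This gives $Q(\cS)\le\varphi(P(\cS))$ for all $\cS$ in the algebra generated by the prefixes. Every Borel set can be approximated in $(P+Q)$-measure by members of this algebra, so the inequality holds for all Borel sets by continuity of $\varphi$. Steps~1 and~2 of the proof of Theorem~\ref{thm:main} are unchanged.

\end{document}
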